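# Discount Thresholds for Branch-and-Bound on Random Discount Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a discount auction, each of $N$ suppliers quotes a cost for each of $M$ items, and a discount that depends on the number of items bought. Kameshwaran, Benyoucef, and Xie observed that their tight LP relaxation solved random instances without branching for some discount functions but not for others. In this work we ask which discounts force branching, and how much. We take independent costs, uniform on $[c,1]$, and a discount function common to all suppliers, and we let $N$ and $M/N$ tend to infinity. For a linear discount with top rate $\delta$ and $c>1/3$, we prove that there are two sharp thresholds. The following statements hold with high probability. For $\delta\le(1-c)/(4c)$, the root bound is within $o(M/N)$ of the optimum. For $\delta>(1-c)/(1+c)$, the relaxation is integral. Strictly between these values, every branch-and-bound tree that uses this relaxation and branches on one supplier or one item at a time has $2^{\Omega(N)}$ leaves. This covers branch-on-supply, branch-on-price, and variable dichotomy, even with all the knapsack cuts on the supply variables. These results follow from criteria for general continuously differentiable discount functions. One further criterion gives a constant integrality gap.

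**Key-words:** e-procurement, discount auctions, branch-and-bound, linear programming relaxation, duality, probabilistic analysis

## 1 Introduction

A company that buys many different items has to balance two ways of saving money. It can order each item from the supplier who quotes the least for it, or it can concentrate its order and earn a discount. *Discount auctions* [9] leave this choice to an optimization problem. A bid lists a cost for every item and a discount for every number of items, and the buyer selects the cheapest allocation. This *winner determination problem* (WDP) is $\mathcal{NP}$-hard [9], as is the related problem with total quantity discounts [7].

Kameshwaran, Benyoucef, and Xie [9] developed a tight linear programming (LP) relaxation of the WDP and two branch-and-bound (B&B) algorithms, *branch-on-supply* (BoS) and *branch-on-price* (BoP). Their experiments contain an unexplained finding. Random instances with linear or marginally increasing discounts were solved at the root node, whereas those with marginally decreasing discounts needed branching. It is natural to ask which property of a discount decides this, and whether linear discounts are always easy on random costs.

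The behavior of B&B on random instances has been studied for other problems. Chvátal [3] proved exponential lower bounds for random knapsacks. The work closest to ours is that of Ahn, Cooper, Cornuéjols, and Frieze [1], who estimated the LP gap of random $k$-median problems and showed that B&B needs a nonpolynomial number of nodes under various assumptions. Dey, Dubey, and Molinaro showed that B&B is polynomial on random packing problems with a fixed number of constraints [4], and gave exponential lower bounds for constructed and perturbed instances under general disjunctions [5]. For random combinatorial auctions with single-bundle bids, Galla et al. [6] located transitions between easy and hard regimes with the non-rigorous cavity method. We know of no probabilistic analysis of discount auctions.

In this work, we give such an analysis for independent uniform costs and a common smooth discount function, with $N\to\infty$ and $M/N\to\infty$. The outcome is governed by one function $\varphi(p)$, the average discounted cost of the cheapest fraction $p$ of a supplier's items. Apart from degenerate cases, there are three possibilities, each holding with high probability.

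- If $\varphi$ is least at $p=1$, the relaxation is integral (Theorem 1).
- If $\varphi$ is least at an interior point, the relaxation has a constant gap (Theorem 2).
- If $\varphi$ is least at $p=0$, buying each item at its lowest quote is optimal up to $o(M/N)$ (Theorem 3). Whether B&B can *prove* this depends on $\kappa$, the normalized initial slope of the discount. For $\kappa\le1/4$ the root node proves it (Theorem 4). For $\kappa>1/4$, exponentially many nodes are needed when branching on single suppliers or items (Theorem 5).

Thus a growing linear discount can make the problem first easy, then hard, and then easy again for these algorithms. The onset of hardness is not visible in the optimal cost, which obeys the same formula on both sides of $\kappa=1/4$.

The report proceeds as follows. Section 2 defines the random auctions and the B&B trees. Section 3 treats the first two cases. Section 4 determines the optimal cost and the root bound in the third case, and Section 5 proves the lower bound on trees. Section 6 applies the results to the discount functions tested in [9]. Section 7 concludes.

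## 2 Random Discount Auctions

### 2.1 Problem Definition

Items are indexed by $m$, suppliers by $j$, and numbers of items by $i$. Fix $c\in(0,1)$ and a non-decreasing, continuously differentiable function $f:[0,1]\to[0,1)$ with $f(0)=0$. The costs and discounts are

$$Q_j^m=c+(1-c)U_j^m,\qquad \theta^i=f\Big(\frac{i-1}{M-1}\Big),$$

where the $U_j^m$ are independent and uniform on $[0,1]$. This is the test suite of [9] with all relative costs equal to one, a common discount function, and no bids forced to the ends of the cost range.

For a vector $y$ indexed by items, write $y(B)=\sum_{m\in B}y^m$. A bundle $B$ from supplier $j$ costs $C_j(B)=(1-\theta^{|B|})Q_j(B)$, and $C_j(\emptyset)=0$. Put

$$b=\frac{1-c}{2},\qquad \varphi(p)=(1-f(p))(c+bp),\qquad K=\frac MN .$$

The abbreviation *whp* means with probability tending to one. For random quantities, $o(\cdot)$ refers to convergence in probability.

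### 2.2 Winner Determination Problem

An *allocation* is a partition $(B_1,\dots,B_N)$ of the items, with empty bundles allowed. Let $Z_{IP}$ be the least value of $\sum_jC_j(B_j)$. The tight relaxation of [9] minimizes $\sum_{j,i,m}(1-\theta^i)Q_j^mw_j^{im}$ subject to

$$\sum_iv_j^i\le1,\qquad \sum_mw_j^{im}=i\,v_j^i,\qquad \sum_{j,i}w_j^{im}=1,\qquad 0\le w_j^{im}\le v_j^i .$$

Its optimal value is $Z_{LP}$. The vertices of $\{w\in[0,1]^M:\sum_m w^m=i\}$ are the indicators of the $i$-element bundles. Hence the relaxation is equivalent to the standard bundle LP [2]:

$$\min\sum_{j,B}C_j(B)x_{jB}\quad\text{subject to}\quad \sum_Bx_{jB}=1\ \ \forall j,\quad \sum_j\sum_{B\ni m}x_{jB}=1\ \ \forall m,\quad x\ge0. \tag{1}$$

Here $v_j^i=\sum_{|B|=i}x_{jB}$. Dualizing the demand constraints gives, for any item prices $\alpha$,

$$Z_{LP}\ \ge\ \sum_m\alpha^m+\sum_j\min_B\big(C_j(B)-\alpha(B)\big). \tag{2}$$

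### 2.3 Branch-and-Bound Trees

A *candidate problem* (CP) is a set $\Sigma$ of allocations. The root contains all allocations, and each branching partitions a CP among its children. We call a branching *local* if the child containing an allocation is determined in one of two ways:

- by the bundle of one specified supplier, or
- by the supplier of one specified item, together with that supplier's bundle.

BoS and variable dichotomy on $v$ or $w$ are of the first kind. Splitting the price range of an item, as in BoP, is of the second kind.

The bound $LB(\Sigma)$ is the optimal value of (1), or $\infty$ if it is infeasible, under two further restrictions:

1. $x_{jB}=0$ unless $j$ receives $B$ in some allocation of $\Sigma$.
2. $v$ is in the convex hull of the binary solutions of $\sum_iv_j^i\le1\ \forall j$ and $\sum_{j,i}i\,v_j^i=M$.

The first restriction implies every inequality that is valid for $\Sigma$ and involves the variables of only one supplier. The second implies all the knapsack cuts that [9] proposed to investigate. In particular, $LB$ is at least as strong as the bounds used in BoS and BoP.

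A tree *certifies the optimum within $\tau$* if every leaf has $LB(\Sigma)\ge Z_{IP}-\tau$. A completed run of an exact B&B algorithm with these bounds gives such a tree with $\tau=0$.

## 3 Linear Programming Relaxation

In this section $M\to\infty$ and $\ln N=o(M)$. Let $U_j^{(i)}$ be the $i$-th smallest of $U_j^1,\dots,U_j^M$. Let $q_j(i)$ be the mean of the $i$ smallest costs of supplier $j$, and put $a_j(i)=(1-\theta^i)q_j(i)$. Then $C_j(B)\ge|B|\,a_j(|B|)$.

The Dvoretzky–Kiefer–Wolfowitz inequality [10] states that the empirical distribution function of $M$ independent samples deviates anywhere by more than $t$ with probability at most $2e^{-2Mt^2}$. Take $t=\sqrt{\ln(NM)/M}$ and a union bound over suppliers. Uniformly in $j$ and $i$, with $p=i/M$, we get

$$U_j^{(i)}=p+o(1),\qquad q_j(i)=c+bp+o(1),\qquad a_j(i)=\varphi(p)+o(1). \tag{3}$$

### 3.1 Integral Relaxations

**Theorem 1** *Let $M\to\infty$ and $\ln N=o(M)$. Suppose that $\varphi(p)>\varphi(1)$ for all $p<1$ and that $\varphi'(1)<0$. Then whp the relaxation has a unique optimal solution, which awards all the items to one supplier.*

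**Proof:** Choose $\gamma\in(0,1/2)$ with $\varphi'<0$ on $[1-\gamma,1]$. For $p=i/M\ge1-\gamma$ and $i<M$, (3) gives

$$q_j(i+1)-q_j(i)=\frac{c+(1-c)U_j^{(i+1)}-q_j(i)}{i+1}=\frac{b+o(1)}M .$$

Also $\theta^{i+1}-\theta^i=(f'(p)+o(1))/M$. Hence

$$a_j(i+1)-a_j(i)=\frac{(1-f(p))b-f'(p)(c+bp)+o(1)}{M}=\frac{\varphi'(p)+o(1)}M<0 .$$

For $p\le1-\gamma$, (3) shows that $a_j(i)$ exceeds $a_j(M)$ by a positive constant. So whp $a_j(i)$ is minimized only at $i=M$ and at one supplier $j^*$, since ties have probability zero.

Every solution of (1) has $\sum_{j,B}|B|x_{jB}=M$. It therefore costs at least $Ma_{j^*}(M)$, with equality only if $j^*$ receives all the items. ∎

### 3.2 Relaxations with a Constant Gap

**Theorem 2** *Let $N\to\infty$ and $\ln N=o(M)$. Suppose that $\varphi^*=\min\varphi$ is smaller than both $\varphi(0)$ and $\varphi(1)$. Then $Z_{LP}=(\varphi^*+o(1))M$, and there is $\eta>0$ such that whp $Z_{IP}\ge(1+\eta)Z_{LP}$.*

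**Proof:** By (3), $Z_{LP}\ge(\varphi^*-o(1))M$. For the converse, fix $\epsilon>0$ and a minimizer $p$ of $\varphi$. For $j<N$ let $S_j=\{m:U_j^m\le p\}$. Delete from all these sets the items that lie in more than $(1+\epsilon)(N-1)p$ of them. By the law of large numbers, $o(M)$ items are deleted.

Give each remaining set the weight $1/((1+\epsilon)(N-1)p)$, and put the rest of its supplier's weight on the empty bundle. By (3), this costs at most $(\varphi^*+o(1))M$. It leaves unmet demands $y^m\in[0,1]$ with total at most $(\epsilon+o(1))M$. Supplier $N$ meets them with the bundle $\{m:y^m>t\}$, for $t$ uniform on $[0,1]$, at cost at most $\sum_my^m$. As $\epsilon$ is arbitrary, the formula for $Z_{LP}$ follows.

Next choose $\gamma\in(0,1/2)$ and $\zeta>0$ with $\varphi\ge\varphi^*+\zeta$ on $[0,\gamma]\cup[1-\gamma,1]$. Call a bundle *medium* if $\gamma M<|B|<(1-\gamma)M$. If an allocation has at most one medium bundle, then at least $\gamma M$ items lie in other bundles. By (3), its cost is at least $(\varphi^*+\gamma\zeta-o(1))M$.

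Suppose instead that $B_j$ and $B_k$ are both medium. By Hoeffding's inequality [8], whp every pair of suppliers has at least $\gamma^2M/5$ items with $U_j^m,U_k^m\le\gamma/2$. At least half of these items are missing from one of the two bundles, say $B_j$. Let $S$ consist of the $|B_j|$ cheapest items of $j$, and let $t\ge\gamma-o(1)$ be the largest value of $U_j^m$ on $S$. Then

$$U_j(B_j)-U_j(S)=\sum_{m\in B_j\setminus S}(U_j^m-t)+\sum_{m\in S\setminus B_j}(t-U_j^m)\ \ge\ \Big(\frac{\gamma^3}{20}-o(1)\Big)M .$$

So the allocation costs at least $\big(\varphi^*+(1-f(1))(1-c)\gamma^3/20-o(1)\big)M$. ∎

## 4 Auctions with Small Bundles

Throughout Sections 4 and 5 we assume

$$N\to\infty,\qquad K\to\infty,\qquad \varphi'(0)>0,\qquad \varphi(p)>\varphi(0)=c\ \text{ for all }p\in(0,1]. \tag{S}$$

Define

$$\kappa=\frac{c\,f'(0)}{1-c}.$$

Since $\varphi'(0)=(1-c)(1/2-\kappa)$, we have $0\le\kappa<1/2$.

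### 4.1 Scaled Costs

A typical winning bundle now has about $K$ items, each quoted within $O(1/N)$ of $c$. We therefore put $\xi_j^m=NU_j^m$. For a bundle $B$ of size $s=\sigma K$, define

$$g_j(B)=\frac{N\,(C_j(B)-cs)}{(1-c)K}=(1-\theta^s)\frac{\xi_j(B)}K-\frac{c}{1-c}\,N\theta^s\sigma . \tag{4}$$

Write $\langle y_j\rangle=\frac1N\sum_jy_j$ for an average over suppliers. A solution $x$ of (1) costs

$$cM+(1-c)K\,g(x),\qquad\text{where}\quad g(x)=\Big\langle\sum_Bx_{jB}\,g_j(B)\Big\rangle .$$

**Lemma 1** *Assume (S), and let $A=c\max f'/(1-c)$.*

*(a) For all bundles, $-A\sigma^2\le g_j(B)\le\xi_j(B)/K$.*

*(b) For fixed $L$ and $W$, uniformly over $\sigma\le L$, we have $g_j(B)\ge\frac1K\sum_{m\in B}\min\{\xi_j^m,W\}-\kappa\sigma^2-o(1)$.*

*(c) For fixed $\sigma_0>0$, uniformly over $\sigma\ge\sigma_0$, we have $g_j(B)\le\xi_j(B)/K-\kappa\sigma_0^2+o(1)$.*

*(d) There are a constant $\mu>0$ and random variables $R_j\ge0$ with $\mathbb ER_j\to0$, such that $g_j(B)\ge\mu\sigma^2-R_j$ whenever $\sigma\ge1$.*

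**Proof:** We have $\theta^s\le f(s/M)\le(\max f')\sigma/N$. For bounded $\sigma$, also $N\theta^s=f'(0)\sigma+o(1)$. The subtracted term in (4) is non-decreasing in $s$. These facts give (a), (b), and (c), with deterministic error terms.

For (d), use (S) to choose $\gamma>0$ with $\varphi(p)\ge c+2\gamma p$ on $[0,1]$. Put $\epsilon=\gamma/b$, which is at most $1/2$. With $p=s/M$, call the size $s$ *regular* for $j$ if

$$\sum_m(p-U_j^m)^+\le(1+\epsilon)\,sp/2 .$$

The terms $(p-U_j^m)^+/p$ are independent, lie in $[0,1]$, and have total mean $s/2$. By the Chernoff bound, $s$ is irregular with probability at most $e^{-\epsilon^2s/6}$.

If $s$ is regular and $|B|=s$, then $U_j(B)\ge sp-\sum_m(p-U_j^m)^+\ge(1-\epsilon)sp/2$. Hence $C_j(B)\ge s(\varphi(p)-\epsilon bp)\ge s(c+\gamma p)$. That is, $g_j(B)\ge\mu\sigma^2$ with $\mu=\gamma/(1-c)$. By (a), we may take

$$R_j=(A+\mu)\sum_{s\ge K}(s/K)^2\,\mathbf 1[s\text{ is irregular for }j].$$

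Its mean tends to zero because $K\to\infty$. ∎

For an item $m$, let $X^m<X^m+G^m$ be the two smallest of the values $\xi_j^m$. We say that the item is *incident* to the two suppliers who quote them. This ordered pair of suppliers is uniform and independent of the values. The two smallest values have joint density

$$(1-1/N)(1-y/N)^{N-2}\qquad\text{at }(x,y),\quad 0<x<y<N. \tag{5}$$

By dominated convergence, $(X^m,G^m)$ converges, with all its moments, to a pair $(X,G)$ of independent exponential variables of mean one.

### 4.2 Half-Integral Solutions

Fix $\epsilon\in[0,1]$ and call an item *contested* if $G^m\le\epsilon$. A *partial award* $F$ gives some of the contested items each to one of its two incident suppliers. Let $|F|$ be the number of these items. The other contested items are *free*.

Let $\Sigma(F)$ be the set of allocations that agree with $F$, give every uncontested item to its cheapest supplier, and give every free item to an incident supplier. Within $\Sigma(F)$, supplier $j$ has a smallest bundle $B_j^-$, with none of its free items, and a largest bundle $B_j^+$, with all of them.

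Let $x(F)$ put weight $1/2$ on each of these two bundles, for every $j$. Each free item is covered half by each incident supplier, so $x(F)$ is feasible in (1). This solution pays a little more for the contested items, but it earns more discount by making the bundle sizes vary. The net gain will be

$$\Gamma(\epsilon)=\kappa\pi^2-\frac\omega2,\qquad\text{where}\quad \pi=1-e^{-\epsilon},\quad \omega=\mathbb E[G;\,G\le\epsilon]=1-(1+\epsilon)e^{-\epsilon}.$$

Note that

$$\Gamma(\epsilon)=(\kappa-\tfrac14)\epsilon^2+O(\epsilon^3). \tag{6}$$

**Lemma 2** *Assume (S), and fix $\zeta\in(0,1/10)$. Then whp every partial award with $|F|\le\zeta^2M$ satisfies $g(x(F))\le1-\kappa-\Gamma(\epsilon)+6\zeta$.*

**Proof:** The terms $\xi_j(B)/K$ contribute to $g(x(F))$ at most

$$\frac1M\sum_m\Big(X^m+\tfrac12G^m\mathbf 1[G^m\le\epsilon]\Big)+\frac{\epsilon|F|}M\ \le\ 1+\frac\omega2+\zeta^2+o(1).$$

For $F=\emptyset$, the sizes $|B_j^\pm|$ are binomial with means $(1\pm\pi+o(1))K$. By the inequalities of Chebyshev and Markov, all but $o(N)$ suppliers have $|B_j^\pm|\ge(1\pm\pi-\zeta)K$.

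At most $2\zeta N$ suppliers are incident to more than $\zeta K$ items of $F$. So, for every such $F$, at least $(1-3\zeta)N$ suppliers have $|B_j^\pm|\ge(1\pm\pi-2\zeta)K$. Apply Lemma 1(c) to these suppliers and Lemma 1(a) to the others. The amount subtracted is at least

$$\kappa(1-3\zeta)\big((1-2\zeta)^2+\pi^2\big)-o(1)\ \ge\ \kappa(1+\pi^2)-5\zeta-o(1).$$

Combining the two estimates proves the lemma. ∎

### 4.3 The Optimal Cost

**Theorem 3** *Assume (S). Then $Z_{IP}=cM+(1-c)(1-\kappa+o(1))K$. Buying every item from its cheapest supplier costs $Z_{IP}+o(K)$.*

**Proof:** With $\epsilon=0$, the solution $x(\emptyset)$ is the stated allocation. Lemma 2 shows that it has $g\le1-\kappa+o(1)$. It remains to show that no allocation is much better.

Fix $L\ge2$ and put $T=\ln L$. Take any allocation with $\langle g_j(B_j)\rangle\le1$, and let $\sigma_j=|B_j|/K$, so that $\langle\sigma_j\rangle=1$. Since $\langle R_j\rangle=o(1)$, Lemma 1(a) and (d) give

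$$\big\langle\sigma_j^2\,\mathbf 1[\sigma_j\ge1]\big\rangle\le A':=(A+2)/\mu .$$

Let $\lambda_j=\sigma_j$ if $\sigma_j\le L$, and $\lambda_j=0$ otherwise. Then $\rho=\langle\lambda_j\rangle$ satisfies $0\le1-\rho\le A'/L$.

We use these sizes as multipliers. For the moment regard $\lambda\in[0,L]^N$ as a fixed vector with mean $\rho\le1$, and define

$$Y^m=\min\Big\{T,\ \min_j(\xi_j^m-\lambda_j)\Big\},\qquad \Lambda(t)=\big\langle(t+\lambda_j)^+\big\rangle .$$

For $-L\le t<T$,

$$\Pr(Y^m>t)=\prod_j\Big(1-\frac{(t+\lambda_j)^+}N\Big)=e^{-\Lambda(t)}+O(1/N).$$

Let $\psi(u)=e^{-u}-1+u$, which is non-negative and increasing for $u\ge0$. Since $\Lambda(t)=t+\rho$ for $t\ge0$,

$$\mathbb EY^m=e^{-\rho}(1-e^{-T})-\int_{-L}^0\Lambda(t)\,dt+\int_{-L}^0\psi(\Lambda(t))\,dt+O(1/N).$$

The first integral equals $\langle\lambda_j^2\rangle/2$. As $\Lambda(t)\ge(t+\rho)^+$, the second is at least $\int_0^\rho\psi=1-e^{-\rho}-\rho+\rho^2/2$. Using $1-\rho+\rho^2/2\ge1/2$, we obtain

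$$\mathbb EY^m\ \ge\ \frac12-\frac{\langle\lambda_j^2\rangle}2-\frac1L-O(1/N). \tag{7}$$

Allocations give rise to at most $(LK+1)^N=e^{o(M)}$ vectors $\lambda$. For each of them the $Y^m$ are independent and lie in $[-L,T]$. By Hoeffding's inequality and a union bound, (7) holds with $\frac1M\sum_mY^m$ on the left, up to $o(1)$, for all these vectors at once.

Return to the allocation. If $m\in B_j$ and $\sigma_j\le L$, then $\min\{\xi_j^m,L+T\}\ge\lambda_j+Y^m$. The other $(1-\rho)M$ items have $Y^m\le T$. Apply Lemma 1(b) to the bundles with $\sigma_j\le L$ and Lemma 1(d) to the rest. This gives

$$\begin{aligned}\langle g_j(B_j)\rangle&\ge(1-\kappa)\langle\lambda_j^2\rangle+\frac1M\sum_mY^m-T(1-\rho)-o(1)\\&\ge\frac12+\Big(\frac12-\kappa\Big)\langle\lambda_j^2\rangle-\frac{1+A'\ln L}L-o(1).\end{aligned}$$

Finally $\kappa<1/2$ and $\langle\lambda_j^2\rangle\ge\rho^2\ge1-2A'/L$. As $L$ is arbitrary, the lower bound $1-\kappa-o(1)$ follows. ∎

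### 4.4 A Dual Solution

**Theorem 4** *Assume (S) and $\kappa\le1/4$. Then $Z_{IP}-Z_{LP}=o(K)$.*

**Proof:** We price each item midway between its two lowest quotes, less a constant. Fix $T>0$ and put

$$\beta^m=\min\{T,\ X^m+G^m/2\},\qquad \alpha^m=c+(1-c)(\beta^m-2\kappa)/N .$$

Then (2) becomes

$$\frac{Z_{LP}-cM}{(1-c)K}\ \ge\ \frac1M\sum_m\beta^m-2\kappa+\Big\langle\min_BD_j(B)\Big\rangle,\qquad D_j(B)=g_j(B)-\frac{\beta(B)}K+2\kappa\sigma . \tag{8}$$

Let $L=\max\{1,T/\mu\}$. If $\sigma>L$, Lemma 1(d) gives $D_j(B)\ge\mu\sigma^2-T\sigma-R_j\ge-R_j$.

For smaller bundles, define for $t\in[-1/2,L]$

$$H_j(t)=\frac1K\sum_m(t+\beta^m-\xi_j^m)^+ .$$

By symmetry, $\mathbb EH_j(t)=\mathbb E\sum_k(t+\beta^m-\xi_k^m)^+$ for any one item $m$. Removing the truncation at $T$ only increases this sum. Given the two smallest values $x<y$, the other $N-2$ are uniform on $[y,N]$. So (5) and dominated convergence give $\limsup\mathbb EH_j(t)\le h(t)$, where

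$$h(t)=\mathbb E\Big[(t+\tfrac G2)^++(t-\tfrac G2)^++\tfrac12\big((t-\tfrac G2)^+\big)^2\Big]=\begin{cases}\tfrac12e^{2t},&t\le0,\\[2pt]\tfrac14+\tfrac32t+\tfrac12t^2+\tfrac14e^{-2t},&t\ge0.\end{cases}$$

We have $h(0)=1/2$, $h'(0)=1$, and $h''\le2$. Hence $h(t)\le1/2+t+t^2$.

The summands of $H_j(t)$ are independent. Each is at most $L+T$, and is non-zero with probability at most $(L+T)/N$. Thus $\operatorname{Var}H_j(t)\le(L+T)^3/K\to0$. Since $H_j$ is monotone, approximation on a finite grid shows that

$$\Delta_j=\sup_{-1/2\le t\le L}\big(H_j(t)-\tfrac12-t-t^2\big)^+\quad\text{satisfies}\quad\mathbb E\Delta_j\to0 .$$

Now let $\sigma\le L$ and take $t=(\sigma-1)/2$. Every item satisfies

$$\min\{\xi_j^m,L+T\}-\beta^m\ \ge\ t-(t+\beta^m-\xi_j^m)^+ .$$

By Lemma 1(b),

$$\begin{aligned}D_j(B)&\ge t\sigma-H_j(t)-\kappa\sigma^2+2\kappa\sigma-o(1)\\&\ge\Big(\frac14-\kappa\Big)(\sigma-1)^2+\kappa-\frac12-\Delta_j-o(1).\end{aligned}$$

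As $\kappa\le1/4$, the two cases together give $\langle\min_BD_j(B)\rangle\ge\kappa-1/2-o(1)$.

The mean of the $\beta^m$ converges to $\mathbb E\min\{T,X+G/2\}$, which tends to $3/2$ as $T\to\infty$. So (8) gives $Z_{LP}\ge cM+(1-c)(1-\kappa-o(1))K$. Theorem 3 completes the proof. ∎

## 5 Size of the Branch-and-Bound Trees

**Theorem 5** *Assume (S) and $\kappa>1/4$. There is $\eta>0$, depending only on $c$ and $f$, such that whp every tree with local branchings that certifies the optimum within $\eta K$ has at least $2^{\eta N}$ leaves.*

**Proof:** By (6), we can fix $\epsilon\in(0,1]$ with $\Gamma=\Gamma(\epsilon)>0$. Put

$$\zeta=\Gamma/12,\qquad n_0=\zeta^2N/4,\qquad \eta=\min\{(1-c)\Gamma/4,\ \zeta^2/9\}.$$

Let $u_j$ be the number of contested items incident to $j$. It is binomial with mean at most $2K$, so $\mathbb E(u_j-3K)^+\le\sqrt{2K}$. Hence $\sum_j(u_j-3K)^+=o(M)$. It follows that, for all sets $D$ of suppliers at once,

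$$\sum_{j\in D}u_j\le3K|D|+o(M),\qquad\text{and in particular}\quad\max_ju_j=o(M). \tag{9}$$

We work on the event that (9), Lemma 2, and Theorem 3 hold. Say that a partial award $F$ *closes* $D$ if it awards exactly the contested items incident to $D$.

*Step 1. If $F$ closes a set of at most $n_0$ suppliers and $\Sigma\supseteq\Sigma(F)$, then $\Sigma$ is not a leaf.*

We first adjust $F$ so that the knapsack cuts are satisfied. For a set $J$ of suppliers, let $e(J)$ count the free items with both incident suppliers in $J$. Let $J$ grow from the empty set to the full set, one supplier at a time. Then $e(J)-e(J^c)$ passes from a non-positive to a non-negative value, in steps of at most $\max_ju_j$. So some $J$ has $|e(J)-e(J^c)|\le\max_ju_j$.

Award this many free items inside the side that has more. We obtain $F'$ with $e(J)=e(J^c)$. By (9), $|F'|\le\frac34\zeta^2M+o(M)\le\zeta^2M$.

Consider the bundles $B_j^\pm$ of $F'$. The supplies $|B_j^+|$ for $j\in J$ and $|B_j^-|$ for $j\notin J$ sum to $M+e(J)-e(J^c)=M$. The same holds with $J$ and $J^c$ exchanged. The vector $v$ of $x(F')$ is the average of these two binary knapsack solutions. Moreover, each $B_j^\pm$ is received by $j$ in some allocation of $\Sigma(F')\subseteq\Sigma$.

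So $x(F')$ satisfies both restrictions in the definition of $LB(\Sigma)$. By Lemma 2 and Theorem 3,

$$LB(\Sigma)\le cM+(1-c)(1-\kappa-\Gamma/2)K<Z_{IP}-\eta K .$$

*Step 2. Let $d\ge0$ be an integer. If $F$ closes $D$ with $|D|\le n_0-2d$, and a node $\Sigma$ contains $\Sigma(F)$, then its subtree has at least $2^d$ leaves.*

This is an adversary argument in the manner of the Prover–Delayer game of Pudlák and Impagliazzo [11]. We use induction on the height of the subtree. The case $d=0$ is trivial. By Step 1, the node is not a leaf. If one child contains all of $\Sigma(F)$, apply the induction hypothesis to that child.

Otherwise two allocations of $\Sigma(F)$ belong to different children. If the branching concerns a supplier, let $P$ consist of that supplier. If it concerns an item, let $P$ consist of its two incident suppliers. Within $\Sigma(F)$, the bundles of the suppliers in $P$ determine the child.

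For each of the two allocations, extend $F$ by awarding the free items incident to $P$ as that allocation does. The extensions $F_1$ and $F_2$ close $D\cup P$, and each of them determines the bundles of $P$. Hence $\Sigma(F_1)$ and $\Sigma(F_2)$ are contained in two different children. Since $|D\cup P|\le n_0-2(d-1)$, each of these children has at least $2^{d-1}$ leaves below it.

Applying Step 2 at the root, with $D=\emptyset$, gives at least $2^{\lfloor\zeta^2N/8\rfloor}\ge2^{\eta N}$ leaves for large $N$. ∎

The exponent is optimal up to a factor $O(\ln K)$. Fixing all the supplies leaves a transportation problem, whose relaxation is integral, and there are at most $(e(K+1))^N$ supply vectors.

The constant $\eta$ does not depend on how fast $K$ grows. Hence for every $\gamma>0$ there is an integer $K_0$ such that the conclusion holds with probability at least $1-\gamma$ whenever $N,K\ge K_0$. For $M=K_0N$, the trees are exponential in the number of items.

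## 6 Discount Functions of the Test Suite

The test suite of [9] has three smooth types of discount function. We write $\delta=f(1)\in(0,1)$ for the top discount, and put

$$\delta_1=\frac{1-c}{4c},\qquad\delta_2=\frac{1-c}{1+c}.$$

**Corollary 1** *Let $N\to\infty$ and $M/N\to\infty$. The conclusions of the indicated theorems hold in the following ranges.*

| Discount type | Gap $o(M/N)$ (Theorem 4) | Exponential trees (Theorem 5) | Constant gap (Theorem 2) | Integral (Theorem 1) |
|---|---|---|---|---|
| Linear, $f=\delta p$, with $c>1/3$ | $\delta\le\delta_1$ | $\delta_1<\delta<\delta_2$ | – | $\delta>\delta_2$ |
| Marginally increasing, $f=\delta p^2$ | $\delta<\delta_2$ | – | – | $\delta>\delta_2$ |
| Marginally decreasing, $f=\delta(2p-p^2)$, with $c\ge1/2$ | $\delta\le\delta_1/2$ | $\delta_1/2<\delta<\delta_1$ | $\delta>\delta_1$ | – |

**Proof:** For the first two types, $\varphi$ is concave, and $\varphi(1)-\varphi(0)=b-\delta(b+c)$ has the sign of $\delta_2-\delta$. By concavity, the hypothesis of Theorem 1 holds for $\delta>\delta_2$, and (S) holds for $\delta<\delta_2$. The values of $\kappa$ are $\delta/(4\delta_1)$ and $0$, respectively. Also $\delta_1<\delta_2$ exactly when $c>1/3$.

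For the third type, $\varphi(p)-c=p\,[\,b-\delta(2-p)(c+bp)]$. When $c\ge1/2$, we have $(2-p)(c+bp)\le2c$. So (S) holds for $\delta<\delta_1$, with $\kappa=\delta/(2\delta_1)$. For $\delta>\delta_1$ we have $\varphi'(0)<0$ and $\varphi'(1)=(1-\delta)b>0$, so Theorem 2 applies. ∎

In the experiments of [9], the top discount varies among the suppliers. In the first two cases of our analysis, only the upper end of its range matters.

**Proposition 1** *Let $N\to\infty$ and $\ln N=o(M)$. Let supplier $j$ use the discount function $t_jf$, where the $t_j$ are uniform on a fixed interval $[t_0,1]\subseteq[0,1]$, independent of each other and of the costs. Then Theorems 1 and 2 remain true, with $\varphi$ defined from $f$.*

**Proof:** No bundle becomes cheaper, so all lower bounds on costs persist. For each $\zeta>0$, the number of suppliers with $t_j\ge1-\zeta$ tends to infinity. The fractional solution of Theorem 2, built on these suppliers, costs at most $\zeta M$ more than before. This proves Theorem 2.

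For Theorem 1, note that $\min_ja_j(M)=\varphi(1)+o(1)$ and $f(1)>0$. Choose $\gamma$ and $\zeta$ so small that $f(1-\gamma)>0$, and that $(1-tf(p))(c+bp)$ has a negative derivative in $p$ for $p\ge1-\gamma$ and $t\ge1-\zeta$. Sizes $i\le(1-\gamma)M$ are excluded as before. For larger sizes, $a_j(i)$ is decreasing in $i$ if $t_j\ge1-\zeta$. If $t_j<1-\zeta$, it is at least $\varphi(1)+\zeta cf(1-\gamma)-o(1)$. So the minimum of $a_j(i)$ is again attained only at $i=M$, by one supplier. ∎

The experiments used $c=0.7$ and top discounts between 15% and 20%. Here $\delta_1=3/28\approx10.7\%$ and $\delta_2=3/17\approx17.6\%$. With $\delta=20\%$, Proposition 1 gives an integral relaxation for the linear and marginally increasing types, and a constant gap for the marginally decreasing type. This is the pattern reported in [9]. Those instances had at most 15 items and unequal relative costs, so the agreement is qualitative. A common linear discount of 15%, at the lower end of the same range, falls inside the exponential window.

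## 7 Conclusions and Future Work

In this work, we related the need for branching in random discount auctions to the shape and size of the discount. For independent uniform costs and a common smooth discount function, the position of the minimum of $\varphi$ separates three regimes. In the regime of small bundles, the value $\kappa=1/4$ separates a root gap of $o(M/N)$ from exponential trees. The lower bound applies to all local branching rules and is unaffected by the knapsack cuts on the supply variables. It concerns a relative accuracy of order $1/N$, and therefore includes exact optimization.

Several questions remain.

- *Exact Solution for Small Discounts:* Theorem 4 bounds the gap but does not bound the tree needed to close it completely. Exact optimization may have a further threshold below $\kappa=1/4$.
- *Stronger Relaxations:* Theorem 5 does not cover general disjunctions, or cuts that couple the $w$ variables of several suppliers. It would be useful to find an efficiently computable bound that is within $o(M/N)$ of the optimum throughout the hard window.
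- *Other Instances:* Unequal relative costs, step discounts, and the boundary values omitted from Corollary 1 are not treated here. The results on small bundles also leave open the case $N\ge M$.

## References

[1] S. Ahn, C. Cooper, G. Cornuéjols, and A. Frieze. Probabilistic analysis of a relaxation for the $k$-median problem. *Mathematics of Operations Research*, 13(1):1–31, 1988.

[2] S. Bikhchandani and J. W. Mamer. Competitive equilibrium in an exchange economy with indivisibilities. *Journal of Economic Theory*, 74:385–413, 1997.

[3] V. Chvátal. Hard knapsack problems. *Operations Research*, 28(6):1402–1411, 1980.

[4] S. S. Dey, Y. Dubey, and M. Molinaro. Branch-and-bound solves random binary IPs in polytime. arXiv:2007.15192.

[5] S. S. Dey, Y. Dubey, and M. Molinaro. Lower bounds on the size of general branch-and-bound trees. *Mathematical Programming*, 198:539–559, 2023.

[6] T. Galla, M. Leone, M. Marsili, M. Sellitto, M. Weigt, and R. Zecchina. Statistical mechanics of combinatorial auctions. *Physical Review Letters*, 97:128701, 2006.

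[7] D. R. Goossens, A. J. T. Maas, F. C. R. Spieksma, and J. J. van de Klundert. Exact algorithms for procurement problems under a total quantity discount structure. *European Journal of Operational Research*, 178(2):603–626, 2007.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[9] S. Kameshwaran, L. Benyoucef, and X. Xie. Discount auctions for procuring heterogeneous items. Research Report inria-00122327, INRIA, December 2006.

[10] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18(3):1269–1283, 1990.

[11] P. Pudlák and R. Impagliazzo. A lower bound for DLL algorithms for $k$-SAT. In *Proceedings of the Eleventh ACM-SIAM Symposium on Discrete Algorithms*, pages 128–136, 2000.
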